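\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathsf{z}}
\newcommand{\lb}{\bar\lambda}

\title{\LARGE\bf Decentralized Gradient Methods with Private Stepsizes and Weights: Necessary and Sufficient Conditions and the Order-Optimal Stepsize Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in decentralized optimization can mask their gradients with private stepsizes and private mixing weights. Wang and Nedi\'c introduced two algorithms of this kind, PDG-DS and PDG-NDS, and proved convergence under summability conditions on the stepsize differences. We determine which stepsizes make these algorithms solve every smooth convex problem with a bounded solution set. For PDG-NDS with non-diminishing stepsizes below an explicit bound, it is necessary and sufficient that the differences across agents and across iterations tend to zero, at any rate. We also enlarge the bound. With $m$ agents, spectral gap $1-\eta$, smoothness constant $L$, and neighborhoods of size at most $\Delta$, the known bound $O((1-\eta)^2/(m^{3/2}L))$ becomes $(1-\eta)^2/(4L\ln^2(2\Delta))$. A divergent example shows that this is optimal up to an absolute constant, including the squared logarithm. For unbounded solution sets, we prove convergence to the optimal value under square summability, without the earlier assumption of bounded iterates, and we show that the exponent two cannot be increased.
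\end{abstract}

\section{Introduction}
Many tasks in sensing, control, and learning require $m$ agents to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}F(\theta)\triangleq\frac1m\sum_{i=1}^m f_i(\theta)
\end{equation}
by exchanging messages with their neighbors, while only agent $i$ knows $f_i$. The classical gradient method for \eqref{eq:problem} \cite{NO} reaches an exact solution with a common diminishing stepsize, which need not be square summable \cite{WR}. EXTRA \cite{EXTRA} and gradient tracking \cite{Xu,DIGing} do so with a constant stepsize.

The messages of these methods reveal local gradients. One remedy is to multiply each gradient by numbers that only its owner knows. In \cite{GWN}, the parameters are randomized during an initial period. In \cite{WP}, the stepsizes are random at all times, with square summable means and standard deviations and with summable differences between the means. The closest work is that of Wang and Nedi\'c \cite{WN}, where agent $i$ privately selects a stepsize $\lambda_i^k$ and one column of a column-stochastic matrix $B^k$. Let $\lambda^k$ be the vector of stepsizes and $\lb^k$ their mean. The hypotheses of their main result \cite[Theorem 3]{WN}, on the algorithm PDG-NDS, imply that for some $T$ and all $k>T$,
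\begin{equation}\label{eq:old}
\sum_{t\ge T}\lb^t=\infty,\quad
\sum_{t\ge T}\|\lambda^{t+1}-\lambda^t\|^2<\infty,\quad
\sum_{t\ge T}\frac{\|\lambda^t-\lb^t\one\|^2}{\lb^t}<\infty,\quad
\|\lambda^k\|\le\frac{(1-\eta)^2}{\sqrt6\,mL}.
\end{equation}
Here $1-\eta$ is the spectral gap and $L$ the smoothness constant. The theorem gives consensus. It gives optimality if, in addition, $\lb^k$ has a positive limit and the iterates are bounded. For the diminishing-stepsize algorithm PDG-DS, \cite[Theorem 1]{WN} requires square summable stepsizes whose differences across agents are absolutely summable. We know of no later improvement for either algorithm.

More is known about ordinary gradient tracking. It tolerates uncoordinated stepsizes that are fixed \cite{Xu,NOSU} or, under strong convexity, time-varying \cite{MJK,AdGT}. Its dependence on the spectrum of the network has been analyzed in detail \cite{KLS,TCX,ACS}. These results do not transfer to PDG-NDS, for two reasons. First, the stepsize in gradient tracking multiplies a direction that vanishes at the optimum, whereas in PDG-NDS it multiplies a local gradient that does not. Second, the cited analyses use doubly stochastic matrices, whereas the spectral norm of $B^k$ can be as large as $\sqrt m$.

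We use several known ideas. Our condition on heterogeneity is a form of the Kushner--Clark noise condition \cite{KC}. Its decomposition and weighted-average forms, and their necessity in centralized stochastic approximation, are due to Wang, Chong, and Kulkarni \cite{WCK1,WCK2}. Balance conditions on stepsizes also arise in asynchronous stochastic approximation \cite{Borkar}. Our Lyapunov functions follow the perturbed test function method \cite{KY}. We bound the disagreement by a small-gain argument, as in \cite{DIGing}, applied to an unrolled recursion, as in \cite{KLS,ACS}. The new ingredients are the use of an $\ell_p$ norm with $p$ close to one in that argument, a matching divergent network, and a proof that the iterates stay bounded without any summability.

This paper makes three contributions. 1)~For both algorithms, we give a necessary and sufficient condition on the stepsizes for solving every smooth convex problem with a bounded solution set (Theorems \ref{th:DS} and \ref{th:NDS}). For PDG-NDS, the characterization holds below an explicit stepsize bound. 2)~This bound is $(1-\eta)^2/(4L\ln^2(2\Delta))$, where $\Delta\le m$ is the largest neighborhood size. The factor $m^{3/2}$ implied by \eqref{eq:old} thus disappears, and Theorem \ref{th:lower} shows that the remaining logarithms cannot be removed. 3)~For arbitrary solution sets, we prove optimality and a rate under conditions weaker than \eqref{eq:old}, with neither of the two additional assumptions of \cite{WN}. Theorem \ref{th:exponent} shows that the summability exponent is sharp. As a consequence of 1), the gradient masking of \cite{WN} extends to an infinite horizon.

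Sec.~II fixes the setting. Sec.~III proves a general convergence result and applies it to PDG-DS. Sec.~IV treats PDG-NDS and contains the main theorem. Sec.~V gives the two examples that establish sharpness, and Sec.~VI concludes.

{\bf Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\one$ is the all-ones vector, $\e_j$ is the $j$th unit vector, and $J=\one\one^T/m$. Vectors $x_1,\dots,x_m\in\R^d$ are stored as the rows of a matrix $x$, and $\bar x$ is their mean. We put $|x|_p=(\frac1m\sum_i\|x_i\|^p)^{1/p}$ and $|x|_\infty=\max_i\|x_i\|$, so that $|x|_p$ is nondecreasing in $p$. For a square matrix $A$, $\|A\|_p$ is its $\ell_p$ operator norm. A nonnegative sequence is \emph{geometric} if it is $O(\varrho^k)$ for some $\varrho\in(0,1)$. The letter $C$ denotes positive constants that may change from line to line and may depend on anything except the iteration index. We read $0^0$ as $1$ and $0/0$ as $0$.

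\section{Problem Formulation}
There are $m\ge2$ agents on an undirected graph with a nonnegative weight matrix $W=\{w_{ij}\}$. We have $w_{ij}>0$ exactly when $i=j$ or the two agents are adjacent. Let $\mathbb N_i=\{j:w_{ij}>0\}$ and $\Delta=\max_i|\mathbb N_i|$. We work throughout under the two assumptions of \cite{WN}.

\begin{assumption}\label{as:W}
$W$ is doubly stochastic and $\eta=\|W-J\|<1$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and the solution set $X^*$ of \eqref{eq:problem} is nonempty.
\end{assumption}

Assumption \ref{as:W} implies $\Delta\ge2$. We denote the optimal value by $F^*$. A matrix $B$ is \emph{admissible} if it is nonnegative and column-stochastic, and $b_{ij}=0$ whenever $w_{ij}=0$. Its row sums are at most $\Delta$, so Lemma \ref{lem:RT} in Appendix A gives
\begin{equation}\label{eq:B}
\|B\|_p\le\Delta^{1-1/p}.
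\end{equation}

Let $\lambda_i^k\ge0$, $g_i^k=\nabla f_i(x_i^k)$, and $u_i^k=\lambda_i^kg_i^k$. With admissible matrices $B^k$, the algorithms of \cite{WN} are
\begin{align}
\text{PDG-DS:}\quad&x^{k+1}=Wx^k-B^ku^k,\label{eq:DS}\\
\text{PDG-NDS:}\quad&x^{k+2}=2Wx^{k+1}-W^2x^k-B^k(u^{k+1}-u^k),\qquad x^1=Wx^0-u^0.\label{eq:NDS}
\end{align}
Averaging over the agents, with an induction in the case of \eqref{eq:NDS}, shows that both satisfy
\begin{equation}\label{eq:avg}
\bar x^{k+1}=\bar x^k-\frac1m\sum_{i=1}^m\lambda_i^kg_i^k.
\end{equation}

We regard $W$, $L$, and the stepsizes as given. A \emph{run} is then determined by the dimension, the functions $f_i$, the initial point, and the matrices $B^k$.

\begin{definition}
A run is \emph{exact} if $x_i^k-\bar x^k\to0$, $\bar x^{k+1}-\bar x^k\to0$, and $F(x_i^k)\to F^*$ for every $i$.
\end{definition}

Exactness implies $\nabla F(\bar x^k)\to0$, $Wx^k-x^{k+1}\to0$, and optimality of all accumulation points. It therefore contains every conclusion of \cite[Theorem 3]{WN}. If $X^*$ is bounded, it also implies $\operatorname{dist}(x_i^k,X^*)\to0$.

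To measure heterogeneity, put $\lambda^k_{\max}=\max_i\lambda_i^k$ and
\[
\delta^k=\lambda^k-\lb^k\one,\qquad \nu^0=0,\qquad \nu^{k+1}=\frac{\nu^k+\delta^k}{1+\lb^k}.
\]
Thus $\nu^k$ is a moving average of the relative deviations $\delta^k/\lb^k$. We will often use
\begin{equation}\label{eq:nu}
\delta^k=\nu^{k+1}-\nu^k+\lb^k\nu^{k+1},\qquad \max\{\|\delta^k\|,\lambda^k_{\max}\}\le m\lb^k.
\end{equation}

\begin{definition}
The stepsizes are \emph{balanced} if $\sum_k\lb^k=\infty$ and $\nu^k\to0$.
\end{definition}

\section{The algorithm with diminishing stepsizes}
\subsection{Convergence Analysis}
We begin with two lemmas and a proposition that serve both algorithms. The first lemma makes balance easy to check. Its part (a) is a version of the equivalences in \cite{WCK1,WCK2}.

\begin{lemma}\label{lem:bal}
Suppose that $\sum_k\lb^k=\infty$.
\begin{itemize}
\item[(a)] The stepsizes are balanced if and only if $\delta^k=\mu^{k+1}-\mu^k+\lb^k\xi^k$ for some $\mu^k\to0$ and $\xi^k\to0$. In particular, they are balanced if $\delta^k=o(\lb^k)$ or if the series $\sum_k\delta^k$ converges.
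\item[(b)] If they are bounded and balanced, then $\delta^k\to0$.
\item[(c)] If $\sum_k\|\delta^k\|^2/\lb^k<\infty$, then they are balanced and $\sum_k\lb^k\|\nu^{k+1}\|^2<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (b) and the ``only if'' part of (a) follow from \eqref{eq:nu}. Given a decomposition as in (a), the vector $w^k=\nu^k-\mu^k$ satisfies $(1+\lb^k)w^{k+1}=w^k+\lb^k(\xi^k-\mu^{k+1})$. For each $\epsilon>0$ and all large $k$, this gives
\[
\|w^{k+1}\|-\epsilon\le(\|w^k\|-\epsilon)/(1+\lb^k).
\]
Since $\prod_k(1+\lb^k)=\infty$, we get $w^k\to0$ and $\nu^k\to0$. The two special cases correspond to $\mu^k=0$ and $\mu^k=-\sum_{t\ge k}\delta^t$.

For (c), convexity of $\|\cdot\|^2$ gives $(1+\lb^k)\|\nu^{k+1}\|^2\le\|\nu^k\|^2+\|\delta^k\|^2/\lb^k$. By Lemma \ref{lem:RS} in Appendix A, $\|\nu^k\|$ converges and $\sum_k\lb^k\|\nu^{k+1}\|^2<\infty$. The limit must then be zero.
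\end{proof}

The necessity proofs use the scalar test problems
\begin{equation}\label{eq:test}
f_i(\theta)=\tfrac L2\theta^2+\beta_i\theta,\qquad \one^T\beta=0,
\end{equation}
for which $X^*=\{0\}$.

\begin{lemma}\label{lem:nec}
Suppose that an algorithm satisfies \eqref{eq:avg} and is exact, from every initial point, on every scalar problem with a unique solution. Then its stepsizes are balanced.
\end{lemma}

\begin{proof}
If $\sum_k\lb^k<\infty$, take $f_i(\theta)=L\sqrt{1+\theta^2}$ and $\bar x^0>1+L\sum_k\lb^k$. As $|f_i'|\le L$, we have $\bar x^k>1$ for all $k$, so the run is not exact. Hence $\sum_k\lb^k=\infty$.

Next take \eqref{eq:test} with $\beta=\e_j-\one/m$. Then $x^k\to0$, and \eqref{eq:avg} reads
\[
\delta_j^k=m(\bar x^k-\bar x^{k+1})-L\sum_i\lambda_i^kx_i^k.
\]
The last sum is $o(1)\lb^k$. As $j$ is arbitrary, Lemma \ref{lem:bal}(a) applies.
\end{proof}

In the next result, the network enters only through the inequality \eqref{eq:net}.

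\begin{proposition}\label{prop}
Let Assumption \ref{as:f} hold. Let $\{x^k\}$ satisfy \eqref{eq:avg} with balanced stepsizes such that $\lambda^k_{\max}\le\alpha\le1/(4L)$ for all large $k$. Let $0\le\omega_k\le\lambda^k_{\max}$ with $\omega_k\to0$, let $C_0\ge0$, and put
\[
a_k=\|\bar x^{k+1}-\bar x^k\|,\qquad c_k=|x^k-Jx^k|_1,\qquad s_k=a_k+C_0\omega_k|g^k|_\infty.
\]
Suppose that there are geometric sequences $\{r_k\}$ and $\{\kappa_t\}$ with
\begin{equation}\label{eq:net}
c_k\le r_k+\sum_{t=1}^k\kappa_ts_{k-t}\quad(k\ge0),\qquad \sum_{t\ge1}\kappa_t<\frac1{4\alpha L}.
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[(a)] If $X^*$ is bounded, then $\{\bar x^k\}$ is bounded. Whenever $\{\bar x^k\}$ is bounded, the run is exact.
\item[(b)] If $\varepsilon_k\triangleq\lb^k\|\nu^{k+1}\|^2+\|\delta^k\|^2+\omega_k^2$ is summable, then the run is exact, with no boundedness assumption. Moreover, with $T_k=\sum_{t<k}\lb^t$,
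\begin{equation}\label{eq:rate}
F\Big(\frac1{T_k}\sum_{t<k}\lb^tx_i^t\Big)-F^*=O\Big(\frac{(1+\sum_{t<k}\|\delta^t\|)^2}{T_k}\Big).
\end{equation}
\item[(c)] If $\sum_k\|\delta^k\|<\infty$ and $\sum_k\omega_k^2<\infty$, then all $x_i^k$ converge to one point of $X^*$, and the left side of \eqref{eq:rate} is $O(1/T_k)$.
\end{itemize}
\end{proposition}

\begin{proof}
The proof combines two Lyapunov functions, one for the objective value (Step I) and one for the distance to a solution (Step II). These two steps are carried out in Appendix B. Here we record their outcome and draw the conclusions (Step III). Estimates are asserted for all sufficiently large $k$.

Write $\ell_k=\lb^k$ and $n_k=\|\nu^k\|+\|\nu^{k+1}\|$. By \eqref{eq:nu} and Lemma \ref{lem:bal}(b),
\begin{equation}\label{eq:small}
n_k\le C(\|\nu^{k+1}\|+\|\delta^k\|)\to0,\qquad \varepsilon_k=o(1)\ell_k,\qquad \ell_kn_k^2+\|\nu^{k+1}-\nu^k\|^2\le C\varepsilon_k.
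\end{equation}
Lemma \ref{lem:store} in Appendix A, applied to \eqref{eq:net}, provides $\rho\in(0,1)$ and $R_k\ge0$ with
\begin{equation}\label{eq:R}
c_k^2\le CR_k,\qquad R_{k+1}\le(1-\rho)R_k-16\alpha^2L^2c_k^2+s_k^2.
\end{equation}
Fix $\theta^*\in X^*$ and define
\begin{gather*}
z^k=\bar x^k+\frac1m\sum_i\nu_i^k\nabla f_i(\bar x^k),\qquad h_k=\|z^{k+1}-z^k\|,\qquad \phi_k=F(z^k)-F^*,\\
E_k=8\alpha\phi_k+R_k,\qquad D_k=\|\bar x^k-\theta^*\|.
\end{gather*}
Step I gives
\begin{gather}
\|z^k-\bar x^k\|^2\le Cn_k^2(1+\phi_k),\qquad a_k^2\le s_k^2\le2h_k^2+C\varepsilon_k(1+\phi_k+R_k),\label{eq:aux}\\
E_{k+1}\le E_k-\tfrac\rho2R_k-h_k^2-4\alpha\ell_k\|\nabla F(z^k)\|^2+C\varepsilon_k(1+\phi_k).\label{eq:I}
\end{gather}
Step II gives a constant $C_1>0$ and numbers $\Phi_k$ with
\begin{gather}
|\Phi_k-1-D_k^2-C_1E_k|\le Cn_k(1+D_k^2),\label{eq:Phi}\\
\Phi_{k+1}\le\Phi_k-\ell_k(\phi_k+R_k)+C\varepsilon_k+C\ell_kn_k(1+D_k).\label{eq:II}
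\end{gather}
In particular, $\Phi_k\ge(1+D_k^2)/2$.

Step III: By \eqref{eq:R}, \eqref{eq:aux}, and the smoothness inequality \eqref{eq:smooth} in Appendix A,
\begin{equation}\label{eq:gap}
F(x_i^k)-F^*\le2\phi_k+L\|x_i^k-z^k\|^2\le C(E_k+n_k^2).
\end{equation}
If $E_k\to0$, then $h_k\to0$ by \eqref{eq:I}, and the run is exact by \eqref{eq:R}, \eqref{eq:aux}, and \eqref{eq:gap}. So exactness reduces to $E_k\to0$.

(a) Let $X^*$ be bounded. Then $F-F^*$ has a positive minimum on a large sphere around $\theta^*$, and convexity yields $\|\theta-\theta^*\|\le C(1+F(\theta)-F^*)$ for all $\theta$. With \eqref{eq:aux}, this gives $D_k\le C(1+\phi_k)$. Hence \eqref{eq:II} and \eqref{eq:small} imply
\[
\Phi_{k+1}\le\Phi_k+\ell_k(1-\phi_k/2-R_k).
\]
Thus $\Phi_k$ can increase only when $\phi_k\le2$ and $R_k\le1$. At such an index, $\Phi_k\le C$ by \eqref{eq:Phi}, and the increase is at most $\alpha$. So $\Phi_k$ and $D_k$ are bounded.

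Now let $\{\bar x^k\}$ be bounded. Then $z^k$ and $\phi_k$ are bounded, and $\phi_k\le C\|\nabla F(z^k)\|$ by convexity. From \eqref{eq:I} and \eqref{eq:small},
\[
E_{k+1}\le E_k-\ell_k\big(C^{-1}(R_k+\phi_k^2)-o(1)\big).
\]
Fix $\epsilon>0$. There is $\epsilon'>0$ such that, for large $k$, we have $E_{k+1}\le E_k-\epsilon'\ell_k$ if $E_k>\epsilon$, and $E_{k+1}\le2\epsilon$ otherwise. Since $\sum_k\ell_k=\infty$, the sequence enters $[0,\epsilon]$ and afterwards never exceeds $2\epsilon$. Hence $E_k\to0$.

(b) By \eqref{eq:I}, $E_{k+1}\le(1+C\varepsilon_k)E_k+C\varepsilon_k$, so $E_k$ converges by Lemma \ref{lem:RS}. Put $S_k=\sum_{t<k}\ell_tn_t$. Summing \eqref{eq:II} from a large index $k_0$ gives
\[
\Phi_k+\sum_{t=k_0}^{k-1}\ell_t(\phi_t+R_t)\le C+CS_k\max_{k_0\le t\le k}\Phi_t^{1/2}.
\]
Since $S_k$ is nondecreasing, we may take the maximum over the indices up to $k$ and solve the resulting quadratic inequality. This yields
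\begin{equation}\label{eq:sum}
\max_{k_0\le t\le k}\Phi_t\le C(1+S_k^2),\qquad \sum_{t<k}\ell_tE_t\le C(1+S_k^2).
\end{equation}
For each $j$, the Cauchy--Schwarz inequality gives $S_k\le S_j+(T_k\sum_{t\ge j}\ell_tn_t^2)^{1/2}$. The series converges by \eqref{eq:small}, so $S_k^2=o(T_k)$. By \eqref{eq:sum}, the limit of $E_k$ is zero.

For the rate, sum the inequalities $(1+\ell_t)\|\nu^{t+1}\|\le\|\nu^t\|+\|\delta^t\|$ to get
\begin{equation}\label{eq:S}
\sum_{t<k}\ell_t\|\nu^{t+1}\|\le\sum_{t<k}\|\delta^t\|,\qquad\text{and hence}\qquad S_k\le C\Big(1+\sum_{t<k}\|\delta^t\|\Big).
\end{equation}
Now \eqref{eq:rate} follows from \eqref{eq:gap}, \eqref{eq:sum}, and Jensen's inequality.

(c) By \eqref{eq:S}, $\varepsilon_k$ is summable and $S_k$ is bounded. So (b) applies, $E_k\to0$, and $D_k$ is bounded by \eqref{eq:sum}. Then $\Phi_k$ converges by \eqref{eq:II} and Lemma \ref{lem:RS}, and $D_k$ converges by \eqref{eq:Phi}. This holds for every $\theta^*\in X^*$. Choosing $\theta^*$ to be an accumulation point of $\{\bar x^k\}$, which is optimal by (b), gives $\bar x^k\to\theta^*$.
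\end{proof}

We can now characterize the stepsizes for which PDG-DS succeeds.

\begin{theorem}\label{th:DS}
Under Assumptions \ref{as:W} and \ref{as:f}, the following are equivalent:
\begin{itemize}
\item[(i)] every run of PDG-DS on a problem with bounded $X^*$ is exact;
\item[(ii)] the stepsizes are balanced and $\lambda^k\to0$.
\end{itemize}
Under (ii), statements (a)--(c) of Proposition \ref{prop} hold for every run, with $\omega_k=\lambda^k_{\max}$.
\end{theorem}

\begin{proof}
Assume (ii). Unrolling \eqref{eq:DS} gives
\[
x^k-Jx^k=(W^k-J)x^0-\sum_{t=1}^k(W^{t-1}-J)B^{k-t}u^{k-t}.
\]
By \eqref{eq:B} with $p=2$,
\[
c_k\le\eta^k|x^0|_2+\sqrt\Delta\sum_{t=1}^k\eta^{t-1}\omega_{k-t}|g^{k-t}|_\infty.
\]
So \eqref{eq:net} holds with $\alpha=1/(4L)$, $\kappa_t=\frac12(1-\eta)\eta^{t-1}$, and $C_0=2\sqrt\Delta/(1-\eta)$. Proposition \ref{prop} gives (i) and the last assertion.

Assume (i), and let every $B^k$ equal $B=(2I+W)/3$. This matrix is admissible, and it is invertible because $\|W\|\le1$. Lemma \ref{lem:nec} gives balance. On \eqref{eq:test} with $\beta=\e_1-\one/m$, we have $x^k\to0$, so $u^k=B^{-1}(Wx^k-x^{k+1})\to0$. Since $g_i^k\to\beta_i\ne0$, it follows that $\lambda_i^k\to0$.
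\end{proof}

\begin{remark}
Part (c) recovers \cite[Theorem 1]{WN} and adds a rate. Condition (ii) is much weaker than the hypotheses of that theorem. For example, the agents may take turns, one of them using the stepsize $1/\ln(k+2)$ at iteration $k$ while the others use zero. The series $\sum_k\delta^k$ then converges by Dirichlet's test.
\end{remark}

\subsection{Privacy Analysis}
In both algorithms, the messages of agent $i$ depend on $\lambda_i^k$ and $g_i^k$ only through their product. They are unchanged if $g_i^k$ is replaced by $e^{\zeta^k}g_i^k$ and $\lambda_i^k$ by $e^{-\zeta^k}\lambda_i^k$. We call $\{\zeta^k\}$ \emph{covered} if the altered stepsizes still satisfy the convergence conditions, so that an observer cannot use these conditions to reject the altered gradient values. The privacy theorems of \cite{WN} rest on the fact that finitely supported sequences are covered. As in \cite{WN}, the notion concerns gradient values. We do not claim that the altered values come from a single convex function.

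\begin{theorem}\label{th:privDS}
Let the stepsizes satisfy Theorem \ref{th:DS}(ii). For every agent $i$ and every $Z>0$, there is a covered sequence with $|\zeta^k|=Z$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Let $\chi_k=\sum_{t<k}(e^{-\zeta^t}-1)\lambda_i^t$. Choose $\zeta^k=Z$ if $\chi_k\ge0$ and $\zeta^k=-Z$ otherwise. If $\sum_k\lambda_i^k<\infty$, then $\chi_k$ converges. If not, the choice switches infinitely often. The increments of $\chi_k$ vanish and are directed toward zero, so in this case $\chi_k\to0$.

The altered heterogeneity is $\delta^k+(\chi_{k+1}-\chi_k)(\e_i-\one/m)$, and the altered mean stepsize lies between $e^{-Z}\lb^k$ and $e^Z\lb^k$. The altered stepsizes therefore tend to zero, and they are balanced by Lemma \ref{lem:bal}(a).
\end{proof}

\section{The algorithm with non-diminishing stepsizes}
For PDG-NDS, the size of the stepsizes matters as well as their differences. We consider the bounds
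\begin{equation}\label{eq:alpha}
\alpha_1=\frac{(1-\eta)^2}{4L\ln^2(2\Delta)},\qquad
\alpha_2=\frac{(1-\eta)^2}{4L\sqrt\Delta},\qquad
\alpha_3=\frac{1-\eta}{8L\sqrt\Delta}.
\end{equation}
In this section $\alpha$ is any one of them, where $\alpha_3$ is permitted only if $W$ is symmetric and positive semidefinite.

\subsection{Convergence Analysis}
In $\ell_2$, the matrix $W$ contracts disagreement, but $B^k$ may expand it by $\sqrt\Delta$. In $\ell_1$, the matrix $B^k$ does not expand, but $W$ need not contract. We therefore work between the two norms. For $p\in[1,2]$, define $M_0=0$, $M_t=t(W^{t-1}-J)$ for $t\ge1$, and
\[
G_p=\Delta^{1-1/p}\sum_{t\ge1}\|M_t\|_p,\qquad
\Gamma_p=\Delta^{1-1/p}\sum_{t\ge1}\|M_t-M_{t-1}\|_p.
\]
The differences $M_t-M_{t-1}$ correspond to the propagation matrices of \cite{ACS}, where the benefit of nonnegative eigenvalues is also quantified in the spectral norm.

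\begin{lemma}\label{lem:gain}
We have $\alpha L\le1/4$, and there is $p\in[1,2]$ with
\begin{equation}\label{eq:gain}
\alpha L\,\Gamma_p\le\tfrac12,\qquad(\alpha L)^2G_p\le\tfrac1{16}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is clear from \eqref{eq:alpha}. For $\vartheta\in(0,1]$, let $1/p=1-\vartheta/2$. Since $\|W^t-J\|_1\le2$ and $\|W^t-J\|_2\le\eta^t$, Lemma \ref{lem:RT} gives $\|W^t-J\|_p\le2^{1-\vartheta}\eta^{\vartheta t}$. Using $1-\eta^\vartheta\ge\vartheta(1-\eta)$, we obtain
\[
(1-\eta)^2G_p\le2^{1-\vartheta}\Delta^{\vartheta/2}\vartheta^{-2}.
\]
For $\vartheta=1$, the right side is $\sqrt\Delta$. If $\ln\Delta\le4$, this is at most $\ln^2(2\Delta)$. Indeed, $e^{y/4}\le y+\ln2$ holds at $y=\ln2$ and at $y=4$, and hence in between. If $\ln\Delta>4$, the choice $\vartheta=4/\ln\Delta$ bounds the right side by $(e^2/8)\ln^2\Delta\le\ln^2(2\Delta)$.

So for each of $\alpha_1$ and $\alpha_2$, there is $p$ with $\alpha LG_p\le1/4$. This implies \eqref{eq:gain}, because $\Gamma_p\le2G_p$ and $\alpha L\le1/4$.

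For $\alpha_3$, take $p=2$. For $t\ge2$, the nonzero eigenvalues of $M_t-M_{t-1}$ have the form $w^{t-1}-(t-1)(1-w)w^{t-2}$ with $w\in[0,\eta]$. Put $y=\sqrt w$. Since $(t-1)y^{t-2}(1-y)\le1$, both terms of this difference lie in $[0,(1+y)y^{t-2}]$. Hence
\[
\Gamma_2\le\sqrt\Delta\Big(1+\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)\le\frac{4\sqrt\Delta}{1-\eta}.
\]
Together with $G_2\le\sqrt\Delta/(1-\eta)^2$, this gives \eqref{eq:gain}.
\end{proof}

The following is our main result.

\begin{theorem}\label{th:NDS}
Under Assumptions \ref{as:W} and \ref{as:f}, suppose that $\lambda^k_{\max}\le\alpha$ for all large $k$, with $\alpha$ as in \eqref{eq:alpha}. The following are equivalent:
\begin{itemize}
\item[(i)] every run of PDG-NDS on a problem with bounded $X^*$ is exact;
\item[(ii)] the stepsizes are balanced and $\lambda^{k+1}-\lambda^k\to0$.
\end{itemize}
If $\liminf_k\lb^k>0$, then (ii) is equivalent to
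\begin{equation}\label{eq:simple}
\lambda_i^k-\lambda_j^k\to0\quad\text{and}\quad\lambda_i^{k+1}-\lambda_i^k\to0\qquad\text{for all }i,j.
\end{equation}
Under (ii), statements (a)--(c) of Proposition \ref{prop} hold for every run, with $\|\lambda^{k+1}-\lambda^k\|$ in place of $\omega_k$.
\end{theorem}

\begin{proof}
The equivalence with \eqref{eq:simple} follows from Lemma \ref{lem:bal}(a),(b). Steps I and II show that (ii) implies \eqref{eq:net}. Step III shows that (i) implies (ii).

Step I: Relation for the gradient increments. Let $v^0=u^0$, $v^k=B^{k-1}(u^k-u^{k-1})$ for $k\ge1$, and $\tilde x^k=x^k-Jx^k$. Induction on \eqref{eq:NDS} gives $x^k=W^kx^0-\sum_{t=1}^ktW^{t-1}v^{k-t}$. Therefore
\begin{align}
\tilde x^k&=(W^k-J)x^0-\sum_{t=1}^kM_tv^{k-t},\label{eq:conv1}\\
\tilde x^k-\tilde x^{k-1}&=(W^k-W^{k-1})x^0-\sum_{t=1}^k(M_t-M_{t-1})v^{k-t}.\label{eq:conv2}
\end{align}
With $\lambda^{-1}=\lambda^0$, set
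\[
\omega_k=\max_i\max\{\lambda_i^k-\lambda_i^{k-1},\ \lambda_i^k-\lambda_i^{k+1},\ 0\},\qquad C_0=\frac2{\alpha L}.
\]
Then $\omega_k\le\lambda^k_{\max}$ and $\omega_k\le\|\lambda^k-\lambda^{k-1}\|+\|\lambda^{k+1}-\lambda^k\|$. So $\omega_k\to0$, and $\omega_k$ is square summable whenever $\|\lambda^{k+1}-\lambda^k\|$ is.

Writing $\underline\lambda=\min\{\lambda_i^k,\lambda_i^{k-1}\}$, we have
\[
u_i^k-u_i^{k-1}=\underline\lambda(g_i^k-g_i^{k-1})+(\lambda_i^k-\underline\lambda)g_i^k-(\lambda_i^{k-1}-\underline\lambda)g_i^{k-1}.
\]
Take $p$ from Lemma \ref{lem:gain}. For large $k$, it follows that
\begin{align*}
|u^k-u^{k-1}|_p&\le\alpha L\big(|\tilde x^k-\tilde x^{k-1}|_p+a_{k-1}\big)+\omega_k|g^k|_\infty+\omega_{k-1}|g^{k-1}|_\infty\\
&\le\alpha L\big(|\tilde x^k-\tilde x^{k-1}|_p+s_{k-1}+s_k/2\big).
\end{align*}
Put $V_k=|v^k|_p$, $\tau=\alpha L\Delta^{1-1/p}$, and $s_{-1}=0$. By \eqref{eq:B}, \eqref{eq:conv2}, and Lemma \ref{lem:RT},
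\begin{equation}\label{eq:V}
V_k\le r_k'+\tau(s_{k-1}+s_k/2)+\tau\sum_{t=1}^k\|M_t-M_{t-1}\|_pV_{k-t}\qquad(k\ge0).
\end{equation}
Here $\{r'_k\}$ is a geometric sequence that absorbs the term with $x^0$ and finitely many initial indices.

Step II: Relation for the disagreement. Define
\[
M(\z)=\sum_{t\ge1}\|M_t\|_p\,\z^t,\qquad H(\z)=\sum_{t\ge1}\|M_t-M_{t-1}\|_p\,\z^t,
\]
and let $V(\z)$, $s(\z)$, $r'(\z)$ be the formal generating series of the corresponding sequences. All coefficients are nonnegative and $H(0)=0$. Iterating \eqref{eq:V} thus gives, coefficient by coefficient,
\[
V(\z)\le\big(r'(\z)+\tau(\z+\tfrac12)s(\z)\big)\sum_{j\ge0}(\tau H(\z))^j.
\]
We insert this into \eqref{eq:conv1} and use $c_k\le|\tilde x^k|_p$. The first inequality of \eqref{eq:net} follows, with
\[
\sum_{t\ge1}\kappa_t\z^t=\frac{\tau(\z+\frac12)M(\z)}{1-\tau H(\z)},\qquad
\sum_{k\ge0}r_k\z^k=\sum_{k\ge0}|(W^k-J)x^0|_p\,\z^k+\frac{M(\z)r'(\z)}{1-\tau H(\z)}.
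\]
The series $M$, $H$, and $r'$ have radii of convergence greater than one, and $\tau H(1)=\alpha L\Gamma_p\le1/2$. So both displayed series converge at some $\z>1$, and their coefficients are geometric. By \eqref{eq:gain},
\[
\sum_t\kappa_t\le3\alpha LG_p\le\frac3{16\alpha L}<\frac1{4\alpha L}.
\]
Proposition \ref{prop} now gives (i) and the last assertion of the theorem.

Step III: Necessity. Assume (i) and let every $B^k$ equal $B=(2I+W)/3$. Lemma \ref{lem:nec} gives balance. On \eqref{eq:test} with $\beta=\e_1-\one/m$, we have $x^k\to0$. Then \eqref{eq:NDS} and the invertibility of $B$ give $u^{k+1}-u^k\to0$. The stepsizes are bounded, so $u_i^k=\lambda_i^k\beta_i+o(1)$. Since $\beta_i\ne0$, we conclude that $\lambda_i^{k+1}-\lambda_i^k\to0$.
\end{proof}

\begin{remark}
Theorem \ref{th:NDS} contains \cite[Theorem 3]{WN}. Under \eqref{eq:old}, Lemma \ref{lem:bal}(c) shows that (ii) holds and that $\varepsilon_k$ is summable. Also $\lambda^k_{\max}\le\|\lambda^k\|/\sqrt m+\|\delta^k\|$, so
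\[
\limsup_k\lambda^k_{\max}\le\frac{(1-\eta)^2}{\sqrt6\,m^{3/2}L}<\alpha_2
\]
for every $m\ge2$. Part (b) then gives exactness, without assuming that the iterates are bounded or that $\lb^k$ has a positive limit.
\end{remark}

\begin{remark}
Condition \eqref{eq:simple} imposes no rate. For example, agent $i$ may use $\lambda_i^k=\frac\alpha2(1+\xi_i^k/\ln(k+3))$ with arbitrary private numbers $\xi_i^k\in[-1,1]$. If the agents deviate from a common constant only finitely often, as suggested in \cite{WN}, part (c) gives convergence of the iterates to a single solution and the rate $O(1/k)$ in \eqref{eq:rate}.
\end{remark}

\subsection{Privacy Analysis}
For PDG-NDS, a sequence is covered if the altered stepsizes satisfy Theorem \ref{th:NDS}(ii) and are eventually at most $\alpha$. With non-diminishing stepsizes, the covered sequences can be described completely.

\begin{theorem}\label{th:privNDS}
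Let the stepsizes satisfy \eqref{eq:simple}, $\liminf_k\lb^k>0$, and $\limsup_k\lambda^k_{\max}<\alpha$. For every agent $i$, a sequence $\{\zeta^k\}$ is covered if and only if $\zeta^k\to0$.
\end{theorem}

\begin{proof}
If $\zeta^k\to0$, the stepsizes change by $o(1)$, so all three hypotheses persist and the sequence is covered. Conversely, let the sequence be covered and take $j\ne i$. Lemma \ref{lem:bal}(b), applied to the altered stepsizes, gives $e^{-\zeta^k}\lambda_i^k-\lambda_j^k\to0$. By \eqref{eq:simple}, $(e^{-\zeta^k}-1)\lambda_i^k\to0$. Since $\liminf_k\lambda_i^k>0$, we get $\zeta^k\to0$.
\end{proof}

Thus PDG-NDS can mask gradients at every iteration. In contrast to Theorem \ref{th:privDS}, however, non-diminishing stepsizes force the rescaling to fade.

\section{Examples Showing Sharpness}
The first example shows that $\alpha_1$ is optimal up to an absolute constant. Stepsizes and weights are constant in it, and all agents use the same stepsize. It builds on two known effects: eigenvalues near $-1$ are harmful to tracking recursions \cite{KLS,ACS}, and a random walk on a tree-like graph needs logarithmically many steps to spread, even when the spectral gap is large \cite{LP}.

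\begin{theorem}\label{th:lower}
For every even $m\ge2$ and every $\eta\in[\frac12,1)$, there are a symmetric matrix $W$ satisfying Assumption \ref{as:W} with this $\eta$ and with $\Delta=m$, and an admissible matrix $B$ with positive entries, such that the following holds. For every
\[
\lambda\ge\frac{143(1-\eta)^2}{L\ln^2(2\Delta)},
\]
PDG-NDS with $\lambda_i^k\equiv\lambda$ and $B^k\equiv B$ has an exponentially divergent run on a problem of the form \eqref{eq:test}.
\end{theorem}

\begin{proof}
Step I: The network. Let $N=m/2$, and let $n\ge0$ be the largest integer with $17^n\le N$. The ball of radius $n$ in the $16$-regular tree has at most $17^n$ vertices. Add isolated vertices to obtain a graph on $N$ vertices, with the center as vertex $1$.

The adjacency matrix of this graph is $\Pi+\Pi^T$, where $\Pi_{ij}=1$ if $i$ is the parent of $j$ and $\Pi_{ij}=0$ otherwise. The matrix $\Pi\Pi^T$ is diagonal with entries at most $16$, so $\|\Pi\|\le4$. Choose $\gamma\in(0,1)$ with $\gamma^n\ge(n+1)/(n+2)$ and let $A=\gamma(\Pi+\Pi^T)/16$. Then
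\begin{equation}\label{eq:A}
\|A\|\le\tfrac12,\qquad A\one\le\gamma\one,\qquad \one^TA^t\e_1=\gamma^t\quad(0\le t\le n).
\end{equation}
The last identity holds because $16^t$ walks of length $t\le n$ start at the center.

Put $\epsilon=(1-\eta)/(1-\|A\|)\le2(1-\eta)\le1$ and $Q=(1-\epsilon)I+\epsilon A$. The matrix $Q$ is symmetric and nonnegative. Its norm is $\eta$, because $\|A\|$ is an eigenvalue of $A$. The vector $r=(I-Q)\one$ is positive by \eqref{eq:A}. With $Y=rr^T/(2\cdot\one^Tr)$, define
\[
W=\begin{bmatrix}Y&Q+Y\\Q+Y&Y\end{bmatrix},\qquad
B=\frac12\begin{bmatrix}\e_1\one^T&0\\0&\e_1\one^T\end{bmatrix}+\frac12J.
\]
The matrix $W$ is symmetric, positive, and stochastic. Hence $\Delta=m$ and $B$ is admissible.

On vectors $(\xi,-\xi)$, $W$ acts as $-Q$. On vectors $(\xi,\xi)$, it acts as $Q+2Y$, a positive semidefinite rank-one perturbation of $Q$. By eigenvalue interlacing, all eigenvalues of $Q+2Y$ except the largest lie in $[-\eta,\eta]$. The largest is therefore the eigenvalue $1$ of the vector $\one$. Thus $\|W-J\|=\eta$.

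Step II: A growing mode. For $\varsigma\ge1$, let
\[
\Psi(\varsigma)=\tfrac12\lambda L(\varsigma+1)\,\one^T(\varsigma I-Q)^{-2}\e_1.
\]
Since $I-Q=\epsilon(I-A)$, relation \eqref{eq:A} gives
\[
\Psi(1)=\frac{\lambda L}{\epsilon^2}\sum_{t\ge0}(t+1)\one^TA^t\e_1
\ge\frac{\lambda L\gamma^n(n+1)(n+2)}{2\epsilon^2}
\ge\frac{\lambda L(n+1)^2}{8(1-\eta)^2}.
\]
We have $2\Delta=4N<68^{n+1}$ and $8\ln^2 68<143$, so $\Psi(1)>1$. The function $\Psi$ is continuous and tends to zero at infinity. Hence $\Psi(\varsigma)=1$ for some $\varsigma>1$.

Let $\xi=(\varsigma I-Q)^{-2}\e_1$ and $X=(\xi,-\xi)\ne0$. Then
\[
(\varsigma I+W)^2X=(\e_1,-\e_1),\qquad BX=\tfrac12(\one^T\xi)(\e_1,-\e_1),
\]
so $(\varsigma I+W)^2X=\lambda L(\varsigma+1)BX$. For \eqref{eq:test}, we have $u^{k+1}-u^k=\lambda L(x^{k+1}-x^k)$. It follows that $x^k=(-\varsigma)^kX$ satisfies the recursion in \eqref{eq:NDS}. It also satisfies $x^1=Wx^0-u^0$ if we take $\beta=\lambda^{-1}(W+\varsigma I)X-LX$, and this choice has $\one^T\beta=0$.
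\end{proof}

\begin{remark}
The proof of Theorem \ref{th:NDS} uses $\Delta$ only through \eqref{eq:B}. If every $B^k$ is doubly stochastic, then $\|B^k\|_2\le1$, and the same proof permits $\alpha=(1-\eta)^2/(4L)$. The factor $\ln^2(2\Delta)$ is therefore caused by letting each agent choose its column of $B^k$ on its own.
\end{remark}

The second example concerns unbounded solution sets.

\begin{theorem}\label{th:exponent}
Let $m=d=2$, $L=1$, $W=B^k=J$, $\lambda>0$, and $a\in(0,\frac12)$. Take $\lambda^0=0$ and $\lambda^k=\lambda(1+k^{-a},\,1-k^{-a})$ for $k\ge1$. There are functions satisfying Assumption \ref{as:f} for which PDG-NDS, started at zero, has $\limsup_kF(x_i^k)=\infty$.
\end{theorem}

\begin{proof}
Choose $q$ with $1<q<(1-a)/a$, and let
\[
\mathcal K=\{y\in\R^2:y_1+|y_2|^q\le0\},\qquad F(\theta)=\max_{y\in\mathcal K}\big(\langle y,\theta\rangle-\tfrac12\|y\|^2\big).
\]
The function $F$ is convex, and $F\ge0=F(0)$. Its gradient is the projection onto $\mathcal K$, which is $1$-Lipschitz. Take $f_1(\theta)=F(\theta)-\theta_1-\theta_2$ and $f_2(\theta)=F(\theta)+\theta_1+\theta_2$. By \eqref{eq:NDS}, both agents hold the same iterate $\theta^k$. With $y^k=\nabla F(\theta^k)$, relation \eqref{eq:avg} becomes
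\[
\theta^1=0,\qquad \theta^{k+1}=\theta^k-\lambda y^k+\lambda k^{-a}(1,1).
\]
Let $\Sigma_k=\lambda\sum_{t=1}^{k-1}t^{-a}$, which is of order $k^{1-a}$. Since $y_1^k\le0$, we have $\theta_1^k\ge\Sigma_k>0$ for $k\ge2$. So $\theta^k\notin\mathcal K$, and its projection satisfies
\[
y_1^k=-|y_2^k|^q,\qquad \theta^k-y^k=(\theta_1^k-y_1^k)\big(1,\ q|y_2^k|^{q-1}\operatorname{sgn}y_2^k\big).
\]
Hence $F(\theta^k)\ge\langle y^k,\theta^k-y^k\rangle\ge(q-1)\Sigma_k|y_2^k|^q$.

Suppose that $F(\theta^k)$ is bounded. Then $\|y^k\|=O(k^{-(1-a)/q})=o(k^{-a})$, so $\theta^k/\Sigma_k\to(1,1)$. Testing the maximum with $y=(-2^{-q},\frac12)$ gives
\[
F(\theta^k)\ge\Sigma_k\big(\tfrac12-2^{-q}+o(1)\big)-C\to\infty,
\]
a contradiction.
\end{proof}

For small $\lambda$, these stepsizes satisfy the bound in Theorem \ref{th:NDS} and condition \eqref{eq:simple}. So boundedness of $X^*$ cannot be dropped from the equivalence. Since $a$ can be arbitrarily close to $1/2$, square summability of the heterogeneity in part (b) cannot be replaced by summability of any higher power.

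\section{Conclusions}
For smooth convex problems with a bounded solution set, PDG-DS is exact precisely when its stepsizes are balanced and vanish. Below the bound \eqref{eq:alpha}, PDG-NDS is exact precisely when its stepsizes are balanced and their increments vanish. For $\eta\ge1/2$, the largest bound that is valid on all networks has order $(1-\eta)^2/(L\ln^2(2\Delta))$.

Two questions are not settled here. For unbounded solution sets, our sufficient condition has the sharp exponent, but we do not claim that it is necessary. For positive semidefinite $W$, the bound $\alpha_3$ is linear in the spectral gap, but we have not determined the best dependence on $\Delta$.

\section*{Appendix A}
A convex function $f$ with an $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\|\nabla f(u)-\nabla f(v)\|^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac L2\|u-v\|^2.
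\end{equation}

\begin{lemma}[\cite{Polyak}, Ch.~2]\label{lem:RS}
If nonnegative sequences satisfy $v_{k+1}\le(1+a_k)v_k-w_k+b_k$ with $\sum_k(a_k+b_k)<\infty$, then $v_k$ converges and $\sum_kw_k<\infty$.
\end{lemma}

\begin{lemma}\label{lem:RT}
Let $A\in\R^{m\times m}$, $p_0,p_1\in[1,\infty]$, $\vartheta\in[0,1]$, and $1/p=(1-\vartheta)/p_0+\vartheta/p_1$. Then $\|A\|_p\le\|A\|_{p_0}^{1-\vartheta}\|A\|_{p_1}^\vartheta$. Moreover, $|Ax|_p\le\|A\|_p|x|_p$ for $x\in\R^{m\times d}$ and $p<\infty$.
\end{lemma}

The first statement is the Riesz--Thorin theorem \cite{BL}. The second is the classical Marcinkiewicz--Zygmund extension. To see it, apply the scalar inequality to $x\xi$, where $\xi$ is a standard Gaussian vector in $\R^d$, and take expectations of $p$th powers.

\begin{lemma}\label{lem:store}
Let nonnegative sequences satisfy $c_k\le r_k+\sum_{t=1}^k\kappa_ts_{k-t}$ for $k\ge0$, where $\{r_k\}$ and $\{\kappa_t\}$ are geometric and $\sum_t\kappa_t<K$. Then there are $\rho\in(0,1)$ and $R_k\ge0$ with
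\[
c_k^2\le K^2R_k,\qquad R_{k+1}\le(1-\rho)R_k-K^{-2}c_k^2+s_k^2.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ so small that $\kappa'_t=\kappa_t+\epsilon r_{t-1}$ still has sum less than $K$, and put $s_{-1}=1/\epsilon$. Then $c_k\le\sum_{t=1}^{k+1}\kappa'_ts_{k-t}$. By the Cauchy--Schwarz inequality,
\[
c_k^2\le K\sum_{t=1}^{k+1}\kappa'_ts_{k-t}^2.
\]
Choose $\sigma>1$ with $\sum_t\kappa'_t\sigma^t\le K$, and define
\[
\pi_t=K^{-1}\sum_{j\ge t}\kappa'_j\sigma^{j-t+1},\qquad R_k=\sum_{t=1}^{k+1}\pi_ts_{k-t}^2.
\]
The first claim follows from $\pi_t\ge\kappa'_t/K$. Since $\pi_1\le1$ and $\pi_{t+1}=\pi_t/\sigma-\kappa'_t/K$,
\[
R_{k+1}=\pi_1s_k^2+\sum_{t=1}^{k+1}\pi_{t+1}s_{k-t}^2\le s_k^2+R_k/\sigma-K^{-2}c_k^2.
\]
This is the second claim, with $\rho=1-1/\sigma$.
\end{proof}

\section*{Appendix B}
This appendix supplies Steps I and II of the proof of Proposition \ref{prop}. Throughout, $k$ is large, $q_i^k=\nabla f_i(\bar x^k)$, and $P_k=(1+\phi_k+R_k)^{1/2}$.

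Step I: Relation for $E_k$. The quantities $f_i(\theta)-f_i(\theta^*)-\langle\nabla f_i(\theta^*),\theta-\theta^*\rangle$ are nonnegative and sum to $m(F(\theta)-F^*)$. Hence
\begin{equation}\label{eq:breg}
0\le f_i(\theta)-f_i(\theta^*)-\langle\nabla f_i(\theta^*),\theta-\theta^*\rangle\le m(F(\theta)-F^*).
\end{equation}
By \eqref{eq:smooth} and \eqref{eq:breg}, $\|\nabla f_i(z^k)\|\le C(1+\phi_k)^{1/2}$. Since $\|z^k-\bar x^k\|\le n_k|q^k|_\infty$, we get
\[
|q^k|_\infty\le C(1+\phi_k)^{1/2}+Ln_k|q^k|_\infty.
\]
As $n_k\to0$, this gives $|q^k|_\infty\le C(1+\phi_k)^{1/2}$ and the first inequality of \eqref{eq:aux}. Also $\|x_i^k-\bar x^k\|\le mc_k\le CR_k^{1/2}$. Therefore
\begin{equation}\label{eq:crude}
|q^k|_\infty+|g^k|_\infty\le CP_k,\qquad a_k\le\ell_k|g^k|_\infty\le C\ell_kP_k.
\end{equation}

By the definition of $z^k$,
\begin{equation}\label{eq:dz}
z^{k+1}-z^k=(\bar x^{k+1}-\bar x^k)+\frac1m\sum_i(\nu_i^{k+1}-\nu_i^k)q_i^k+\frac1m\sum_i\nu_i^{k+1}(q_i^{k+1}-q_i^k).
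\end{equation}
The last term has norm at most $Ln_ka_k\le C\ell_kn_kP_k$. With \eqref{eq:small} and \eqref{eq:crude}, this yields $a_k\le h_k+C\varepsilon_k^{1/2}P_k$. Since $\omega_k\le\varepsilon_k^{1/2}$, the same bound holds for $s_k$, which completes the proof of \eqref{eq:aux}.

Suppose that $\ell_k>0$. By \eqref{eq:avg} and \eqref{eq:nu}, the first two terms on the right of \eqref{eq:dz} add up to
\[
-\ell_k\nabla F(\bar x^k)-\frac1m\sum_i\lambda_i^k(g_i^k-q_i^k)-\frac{\ell_k}m\sum_i\nu_i^{k+1}q_i^k.
\]
Moreover, $\|\nabla F(\bar x^k)-\nabla F(z^k)\|\le Cn_kP_k$. We can thus write
\[
z^{k+1}=z^k-\ell_k(\nabla F(z^k)+w^k),\qquad \ell_k\|w^k\|\le\lambda^k_{\max}Lc_k+C\ell_kn_kP_k.
\]
From $\lambda^k_{\max}\le\ell_k+\|\delta^k\|$ and \eqref{eq:nu}, we have $(\lambda^k_{\max})^2/\ell_k\le\alpha+m\|\delta^k\|\le2\alpha$. Hence
\[
\ell_k\|w^k\|^2\le4\alpha L^2c_k^2+C\varepsilon_kP_k^2.
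\]
The upper bound in \eqref{eq:smooth} and the polarization identity give
\[
\phi_{k+1}\le\phi_k-\frac{\ell_k}2\|\nabla F(z^k)\|^2-\Big(\frac1{2\ell_k}-\frac L2\Big)h_k^2+\frac{\ell_k}2\|w^k\|^2.
\]
Multiplying by $8\alpha$ and using $\ell_k\le\alpha\le1/(4L)$, we obtain
\[
8\alpha\phi_{k+1}\le8\alpha\phi_k-4\alpha\ell_k\|\nabla F(z^k)\|^2-3h_k^2+16\alpha^2L^2c_k^2+C\varepsilon_kP_k^2.
\]
This also holds if $\ell_k=0$, since then $z^{k+1}=z^k$. We add the recursion in \eqref{eq:R} and use \eqref{eq:aux}. The terms with $c_k^2$ cancel, and
\[
E_{k+1}\le E_k-\rho R_k-h_k^2-4\alpha\ell_k\|\nabla F(z^k)\|^2+C\varepsilon_k(1+\phi_k+R_k).
\]
Since $C\varepsilon_k\le\rho/2$ for large $k$, \eqref{eq:I} follows.

Step II: Relation for $\Phi_k$. Put $\psi_i^k=f_i(\bar x^k)-f_i(\theta^*)$. Convexity and \eqref{eq:smooth} give
\[
\langle g_i^k,\bar x^k-\theta^*\rangle=\langle g_i^k,x_i^k-\theta^*\rangle+\langle g_i^k,\bar x^k-x_i^k\rangle\ge\psi_i^k-\tfrac L2\|x_i^k-\bar x^k\|^2.
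\]
By \eqref{eq:avg}, it follows that
\[
D_{k+1}^2\le D_k^2-\frac2m\sum_i\lambda_i^k\psi_i^k+CR_k+a_k^2.
\]
Define $U_k=D_k^2+\frac2m\sum_i\nu_i^k\psi_i^k$. Using \eqref{eq:nu}, we get
\[
U_{k+1}\le U_k-2\ell_k(F(\bar x^k)-F^*)-\frac{2\ell_k}m\sum_i\nu_i^{k+1}\psi_i^k+\frac2m\sum_i\nu_i^{k+1}(\psi_i^{k+1}-\psi_i^k)+CR_k+a_k^2.
\]
From \eqref{eq:aux}, \eqref{eq:smooth}, \eqref{eq:breg}, and \eqref{eq:crude},
\[
|F(\bar x^k)-F(z^k)|\le Cn_kP_k^2,\qquad |\psi_i^k|\le C(P_k^2+D_k),\qquad |\psi_i^{k+1}-\psi_i^k|\le|q^k|_\infty a_k+\tfrac L2a_k^2\le C\ell_kP_k^2.
\]
Substituting these bounds and the bound on $a_k^2$ in \eqref{eq:aux} gives
\[
U_{k+1}\le U_k-2\ell_k\phi_k+C(R_k+h_k^2)+C(\varepsilon_k+\ell_kn_k)(1+\phi_k)+C\ell_kn_kD_k.
\]
Let $\Phi_k=1+U_k+C_1E_k$. For a sufficiently large constant $C_1$, adding $C_1$ times \eqref{eq:I} yields
\[
\Phi_{k+1}\le\Phi_k-2\ell_k\phi_k-\alpha R_k+C(\varepsilon_k+\ell_kn_k)(1+\phi_k)+C\ell_kn_kD_k.
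\]
By \eqref{eq:small}, $C(\varepsilon_k+\ell_kn_k)\le\ell_k\le\alpha$ for large $k$, which proves \eqref{eq:II}. Finally, \eqref{eq:smooth} gives $|\psi_i^k|\le C(1+D_k^2)$. Hence $|U_k-D_k^2|\le Cn_k(1+D_k^2)$, which is \eqref{eq:Phi}.

\end{document}
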